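# CUE SELECTION WITHOUT GIVEN COLLOCATIONS: GLOBAL CONVERGENCE OF SOFTMAX ATTENTION UNDER MULTI-TOKEN PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-token prediction (MTP) is known to steer linear attention toward cues that predict several future tokens, provided each token's association with the future is supplied beforehand. We study softmax attention that must learn these associations together with its attention scores. This problem is non-convex, and maximizing its Euclidean margin is NP-hard. We show that the obstruction disappears under AdamW. For a model with one score and one readout per token, AdamW approaches the globally optimal $\ell_\infty$ margin on every separable dataset and from every initialization, in a suitable limit of small weight decay. When every context contains a token that determines its continuation, we characterize the learned cue scores for any number of queries with shared readouts. MTP suppresses every ambiguous token, however frequent, and does so exponentially fast under sign descent. Next-token prediction (NTP) gives maximal score to every token that determines just the next output. As a result, two heads can achieve exponentially small in-distribution error where every next-token learner has error inversely proportional to the sample size. They can also yield a generator that recovers from its own mistakes when teacher-forced NTP on the same corpus does not.

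## 1 INTRODUCTION

Training a language model to predict several future tokens can improve it even when the extra heads are discarded (Gloeckle et al., 2024; DeepSeek-AI, 2025). Gloeckle et al. report better sample efficiency, and suggest that MTP reduces the mismatch between teacher forcing and generation.

Anonymous (2027) proposes cue selection as a mechanism. Many context tokens may be compatible with the next output, while only a *full cue* is compatible with the whole continuation. In that work, linear attention is trained against frozen readouts, and a second head restricts logarithmic score growth to full cues. However, the readouts come from a separate dataset that labels every token with its future. The model is therefore told what each token predicts before it chooses among them.

A corpus provides no such labels. A readout learns mainly from contexts in which its token receives attention, and a token gains attention only if its readout is useful. This feedback might lock in a frequent but ambiguous cue. Softmax attention can converge to locally optimal tokens even with a fixed readout (Tarzanagh et al., 2023). We therefore ask:

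> *Can attention discover from the corpus alone what its tokens predict and which of them to trust, and what does next-token prediction gain from a longer horizon?*

We answer this question for one softmax-attention layer trained jointly with its readouts. The optimizer is central. AdamW constrains each coordinate separately (Xie & Li, 2024), and under such constraints the margin problem becomes quasi-concave after a change of variables.

**Our contributions.**

• *Global max-margin convergence.* With one score and one readout per token, every limit point of AdamW has nearly the largest margin that any attention pattern can achieve (Theorem 3.3). The only data assumption is separability. The problem becomes NP-hard under the Euclidean norm, or when readouts are shared across arbitrary queries (Proposition 3.4).

• *Cue selection without collocation data.* If every context contains a full cue, full cues receive maximal scores and ambiguous tokens receive bounded ones, even with shared readouts. Under sign descent the gap grows linearly in the number of steps (Theorem 3.5). NTP treats near cues exactly like full cues.

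• *Recovery of cue hierarchies.* When cues override one another, MTP recovers their associations and every priority that the observed comparisons imply (Theorem 5.2).

• *Advantages in distribution and in generation.* We separate MTP from all next-token learners in sample complexity (Theorem 5.3), and from teacher-forced NTP in recovery from errors (Theorem 5.4).

Appendix A discusses earlier work.

## 2 PROBLEM SETUP

*Notation.* The input vocabulary $\mathcal V$ has $V$ tokens and the output alphabet $\mathcal Y$ has $K\ge2$ symbols. An input token can be any discrete feature, such as a word tagged with its relative position. Inner products and norms of matrices are entrywise.

### 2.1 Model and Prediction Targets

Sample $i\in\mathcal D$ has a context $X_i$, a query $q_i$ and a continuation $y_i=(y_i^{(1)},\dots,y_i^{(H)})\in\mathcal Y^H$. The context is a multiset of between $1$ and $L$ tokens, containing $x$ with multiplicity $c_{i,x}$. The parameters $\theta$ are scores $s_{x,q}\in\mathbb R$ and readouts $u_x\in\mathbb R^{H\times K}$. The model computes

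$$
Z_i=1+\sum_x c_{i,x}e^{s_{x,q_i}},\qquad a_{i,x}=\frac{c_{i,x}e^{s_{x,q_i}}}{Z_i},\qquad z_i=\sum_x a_{i,x}u_x .
$$

The $1$ in $Z_i$ is an attention sink with score and readout fixed at zero (Xiao et al., 2024). Head $h$ predicts the softmax $p_h$ of row $h$ of $z_i$. The loss is

$$
\mathcal L(\theta)=-\sum_{i\in\mathcal D}\sum_{h=1}^H\log p_h\big(y_i^{(h)}\mid X_i,q_i\big).
$$

NTP is the case $H=1$.

A *constraint* is a triple $j=(i,h,b)$ with $b\ne y_i^{(h)}$. Let $\phi_j$ have entry $1$ at $(h,y_i^{(h)})$, entry $-1$ at $(h,b)$, and zeros elsewhere. The margin of $j$ is $m_j=\langle\phi_j,z_i\rangle$. For readouts with $\|u\|_\infty\le B$, define

$$
\gamma(\theta)=\frac{\min_j m_j}{2B},\qquad \gamma^\star=\sup_{s,\ \|u\|_\infty\le B}\gamma(s,u).
$$

The supremum allows all real scores. Its value lies in $[0,1]$ and does not depend on $B$. It is positive exactly when the targets of every head are linearly separable in the token counts. We use the constants

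$$
N=|\mathcal D|H(K-1),\qquad C=2KNL,\qquad \Lambda=\log(4CL^2).
$$

### 2.2 Collocations and Contextual Roles

Since collocations are not given, we define the roles of Anonymous (2027) from the corpus.

**Definition 2.1** (Roles)**.** A token that occurs in training is a *full cue* if all samples containing it have the same continuation, written $n(x)$. It is a *near cue* if they have the same next token but not the same continuation. It is *$q$-ambiguous* if it occurs in two samples with query $q$ and different continuations.

For example, take `baker flour` ↦ `bake bread` and `confectioner flour` ↦ `bake cake`. The two professions are full cues and `flour` is a near cue.

Let $\chi(y)\in\{\pm1\}^{H\times K}$ equal $1$ exactly at the entries $(h,y^{(h)})$. A readout *decodes* $y$ if entry $y^{(h)}$ is strictly largest in row $h$ for every $h$. If $u_x$ does not decode $y_i$, some constraint $j$ of sample $i$ has $\langle\phi_j,u_x\rangle\le0$. For that constraint $m_j\le2B(1-a_{i,x})$, so

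$$
a_{i,x}\le1-\frac{m_j}{2B}\le 1-\gamma(\theta). \tag{1}
$$

The same holds for the sink. A large margin thus forces attention onto tokens whose learned readouts explain the entire continuation.

### 2.3 Structural Data Assumption

The global theorem needs no structure beyond separability. The explicit description of the scores uses one condition.

**Assumption 1.** Every training context contains a full cue.

For a fixed query, this follows from the assumptions of Anonymous (2027). It allows repeated tokens, several full cues, far-only cues, and tokens whose agreement with the targets varies between samples. With several queries, it asks a full cue to keep its continuation across them.

## 3 JOINT TRAINING AND DYNAMICS

### 3.1 Joint MTP Training

We train all parameters by full-batch AdamW (Loshchilov & Hutter, 2019):

$$
\theta_{k+1}=\theta_k-\eta_k\left(\frac{\hat g_k}{\sqrt{\hat v_k}+\varepsilon}+\frac{\theta_k}{r}\right).
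$$

Operations are coordinatewise. The vectors $\hat g_k$ and $\hat v_k$ are the usual bias-corrected moving averages of the gradient and its square, with $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. The positive steps satisfy $\eta_k\to0$ and $\sum_k\eta_k=\infty$. The inverse weight decay $r_l$ is $R>0$ for scores and $B>0$ for readouts.

**Definition 3.1** (Stationary point)**.** A parameter $\theta$ is *stationary* if each coordinate $l$ satisfies:

- $|\theta_l|\le r_l$;
- $\theta_l=-r_l\operatorname{sign}\partial_l\mathcal L(\theta)$ whenever $\partial_l\mathcal L(\theta)\ne0$;
- $\theta_l=0$ if $\mathcal L$ does not depend on $\theta_l$.

**Proposition 3.2** (Limit points of AdamW)**.** *Fix the data, $R$, $B$ and $\delta>0$. For all sufficiently small $\varepsilon>0$ and every initialization, the iterates are bounded, and each limit point is within $\delta$ of a stationary point.*

We therefore state results for stationary points. They hold for AdamW up to an error that vanishes with $\varepsilon$.

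### 3.2 Global Max-Margin Convergence

In this subsection there is one query, and we write $s_x$ for the score. Tagging tokens with their query reduces any model with query-specific readouts to this case.

**Theorem 3.3** (Every stationary point is nearly globally optimal)**.** *Consider any dataset with one query and any $H\ge1$. Let $(s^\circ,u^\circ)$ be any parameter with $\|u^\circ\|_\infty\le B$. Write $\gamma^\circ$ for its margin and $\Delta=\max_x s_x^\circ-\min_x s_x^\circ$. Every stationary point satisfies*

$$
\gamma(\theta)\ \ge\ \gamma^\circ-2Ce^{\Delta-R/V}-\frac{R+\Delta+\log C}{2B} \tag{2}
$$

*whenever the right side is positive. Hence, on separable data, $\gamma(\theta)\to\gamma^\star$ uniformly over stationary points as $R\to\infty$ and $B/R\to\infty$.*

The optimum may require infinitely separated scores, and the initialization may give the useful tokens almost no attention. The theorem covers both situations. A large ratio $B/R$ corresponds to using a common weight decay and dividing the attention logits by a large temperature.

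*Proof sketch.* In the variables $w_x=e^{s_x}$ and $v_x=w_xu_x$, each margin is a ratio of affine functions, and the readout constraint is the convex condition $\|v_x\|_\infty\le Bw_x$. *Step 1: Compare with the competitor.* Weight the score gradient of token $x$ by $e^{s_x^\circ-s_x}$. The resulting sum controls a weighted sum of margin deficits. *Step 2: Control the boundary.* Only tokens at score $R$ can obstruct an improvement. Their total gradient equals an exchange of attention across a score gap of size at least $R/V$, so it is exponentially small. Appendix C.2 gives the proof.

**Proposition 3.4** (Both restrictions matter)**.** *The following problems are NP-hard, already for $H=1$ and $K=2$.*

1. *With one query, compute the infimum of $\|u\|_2^2$ over all parameters with $\min_jm_j\ge1$.*
2. *With many queries and shared readouts, distinguish $\gamma^\star=1$ from $\gamma^\star\le3/4$.*

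### 3.3 MTP Attention Dynamics and Cue Selection

Under Assumption 1 we can allow shared readouts and arbitrary weight decay. We also obtain a rate for sign descent,

$$
\theta_{k+1}=\theta_k-\eta\operatorname{sign}\nabla\mathcal L(\theta_k),\qquad\theta_0=0,
$$

which is Adam without averaging, stabilizer or weight decay. Here $\operatorname{sign}0=0$.

**Theorem 3.5** (Cue selection)**.** *Suppose Assumption 1 holds, with any number of queries. Let $x$ be a full cue seen with query $q$, and let $x'$ be $q$-ambiguous.*

1. *For all $R,B>0$, every stationary point satisfies*
$$
u_x=B\chi(n(x)),\qquad s_{x,q}=R,\qquad s_{x',q}\le\Lambda .
$$
2. *For every $\eta>0$ and $k\ge5V$, the $k$-th iterate of sign descent satisfies*
$$
u_x=k\eta\,\chi(n(x)),\qquad s_{x,q}=(k-1)\eta,\qquad s_{x,q}-s_{x',q}\ge\frac{k\eta}{5V}-\Lambda .
$$

The collocations of full cues are thus learned from the corpus itself. Token frequencies do not appear in these bounds, and the dataset size enters only logarithmically. One sample with a different continuation suffices to suppress a token.

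**Remark 3.6** (Euclidean margins favor frequent cues)**.** Take binary outputs. For each next token, take $P$ full cues and one near cue, and let each context pair a full cue with its near cue. Unit margins using only full cues cost $\|u\|_2^2\ge PH$. Alternatively, give the near cue attention $\delta=1/(4H)$ and let it alone predict the next token. The infimal cost is then

$$
\frac{P(H-1)}{(1-\delta)^2}+\frac1{\delta^2}\le P\left(H-\tfrac12\right)+16H^2 .
$$

Attending only to full cues is therefore suboptimal in the Euclidean norm once $P>32H^2$.

## 4 COMPARISON WITH NEXT-TOKEN PREDICTION

Truncating continuations to one token preserves Assumption 1 and turns every near cue into a full cue. Theorem 3.5 with $H=1$ gives the following.

**Corollary 4.1** (NTP retains every near cue)**.** *Suppose Assumption 1 holds. At every NTP stationary point, each near cue seen with $q$ has score $R$ and a readout with entries $\pm B$, exactly as a full cue does. The corresponding equality holds for sign descent.*

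The conclusion holds from every initialization of AdamW. In particular, continuing to train an MTP solution with NTP eventually restores the near cues to maximal score.

## 5 PREDICTION CONSEQUENCES

### 5.1 From Attention Scores to Predictions

By the *training limit* we mean either stationary points with $B=R\to\infty$, or sign descent with $B=k\eta\to\infty$. The training set is fixed.

**Corollary 5.1** (Prediction rule)**.** *Suppose Assumption 1 holds. Fix a test context with query $q$ in which each token is a full cue seen with $q$, is $q$-ambiguous, or was never seen with $q$. Suppose tokens of the first kind occur $\mu\ge1$ times, and $\mu_b$ of these occurrences have next token $b$. In the training limit, the first-head logit of $b$ is*

$$
B\left(\frac{2\mu_b}{\mu}-1\right)+o(1).
$$

With one query, every token is of one of these three kinds. MTP then takes a plurality vote among full cues, while NTP takes it among full and near cues.

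### 5.2 Recombination with Competing Cues

Suppose now that cues override one another, so that Assumption 1 may fail. A *cue hierarchy* consists of a total order $\succ$ on $\mathcal V$ and a map $n:\mathcal V\to\mathcal Y^H$. Each context is continued by $n(x)$, where $x$ is its highest token. Let $\triangleright$ be the transitive closure of the relation "$x$ is the highest token of a training context containing $x'\neq x$."

**Theorem 5.2** (Recovery of a hierarchy)**.** *Suppose there is one query, $n$ is injective, and every token is highest in some training context. As $R\to\infty$ and $B/R\to\infty$, the following hold uniformly over stationary points.*

1. *Eventually $u_x$ decodes $n(x)$ for every $x$.*
2. *If a fixed test context contains a token $x$ with $x\triangleright x'$ for all its other tokens $x'$, then the attention on $x$ and the probability of the correct output at every head tend to one.*

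No learner can give the second guarantee from next-token labels. Place tokens $1,\dots,6$ on a cycle, with next tokens $+,+,-,-,-,+$ and distinct second tokens. Train on all singletons and adjacent pairs. The orders

$$
1\succ2\succ3\succ4\succ5\succ6\qquad\text{and}\qquad4\succ5\succ6\succ1\succ2\succ3
$$

give identical next-token data, but opposite next tokens on $\{1,4\}$. Two-head MTP answers correctly under both.

### 5.3 In-Distribution Sample Complexity

Call a distribution with one query *$\delta$-resolved* if there is a token set $F$ with three properties:

- Every context contains a token of $F$.
- Every $x\in F$ determines the continuation and occurs with probability at least $\delta$.
- Every $x\notin F$ satisfies $\Pr[x\in X,\ y\ne y_0]\ge\delta$ for all $y_0\in\mathcal Y^H$.

Error below means the probability of predicting the wrong next token on a fresh sample.

**Theorem 5.3** (Exponential against inverse-linear error)**.**

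1. *On $M$ independent samples from a $\delta$-resolved distribution, the most likely first-head output in the training limit has expected error at most $2Ve^{-\delta\lfloor M/2\rfloor}$.*
2. *Let $8$ divide $V$ and let $M\ge V$. For every learner that sees $M$ contexts with their next tokens, some $(1/V)$-resolved distribution with $H=K=L=2$ forces expected error at least $V/(64M)$.*

On these distributions, $O(V\log V)$ samples give MTP zero error with high probability. A next-token learner needs $\Omega(V/\epsilon)$ samples for worst-case error $\epsilon$.

### 5.4 Self-Correction under Teacher Forcing

Teacher-forced NTP also sees later tokens, at later positions. We finish with a comparison in which it is trained on the entire corpus.

Each document is a distinct prompt symbol $w$ followed by outputs $y_1(w),y_2(w),\dots$. The context at position $t$ consists of the tagged tokens $(w,t)$ and $(y_\ell,t-\ell)$ for $1\le\ell\le t$. There is one query, and all positions share parameters. Training uses every position followed by at least $H$ outputs.

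**Theorem 5.4** (Recovery from generation errors)**.**

1. *Suppose no tagged output token is a full cue. Then, for every prompt $w$, every training position $t$, and every string of $t$ outputs, correct or not, the first-head probability of $y_{t+1}(w)$ tends to one in the training limit.*
2. *For every $T\ge2$ there is a corpus with $2T$ outputs per document that satisfies this hypothesis for $H=2$, and on which NTP behaves as follows. After one wrong first output, sampling produces a text with at least $T$ wrong outputs, with probability tending to $1/2$.*

A generation error creates a recombined context, in which the prompt and the generated text disagree. MTP resolves the disagreement in favor of the prompt, although training never showed it an error.

## 6 CONCLUSION

Under AdamW, jointly trained softmax attention with one score and one readout per token approaches its globally optimal margin on all separable data. Longer horizons determine which tokens can carry that margin. This yields cue selection without given collocations, together with gains in sample complexity and in recovery from errors.

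The results concern one layer, discrete tokens, full-batch training and separable data. Theorem 3.3 gives no convergence rate, and the required $\varepsilon$ may be very small. Noisy continuations and deeper models remain open.

## A RELATED WORK

**Multi-token prediction and additional supervision.** The distinction between full and near cues, the recombination test, and the counting rule for MTP come from Anonymous (2027). We establish their counterparts for softmax attention with learned readouts. Huang et al. (2026) analyze a different mechanism, reverse reasoning on star graphs. Altabaa et al. (2025) show that intermediate outputs can beat the $1/\epsilon$ sample complexity of end-to-end supervision. Theorem 5.3 has the same statistical origin, and its upper bound is attained by gradient training of attention.

**Training dynamics of attention.** Tarzanagh et al. (2023) prove convergence to locally optimal tokens with a fixed head, and study joint regularization paths under geometric conditions. Li et al. (2024) obtain global results with a fixed head through token-priority graphs, which motivate the relation $\triangleright$. Huang et al. (2024) train in two stages. Analyses of joint training include a value-softmax model (Varre et al., 2026), position-only attention on teacher tasks (Zhang et al., 2026), and preconditioned training on regression (Goel et al., 2026). We know of no earlier global margin guarantee for jointly trained softmax attention on arbitrary separable data.

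**Implicit bias of adaptive methods.** Xie & Li (2024) show that a convergent run of AdamW reaches a KKT point of a box-constrained problem. Chen et al. (2024) identify the same constraint for Lion. Proposition 3.2 combines this idea with the standard ODE method (Benaïm, 1999; Barakat & Bianchi, 2021). Adam maximizes the $\ell_\infty$ margin of linear classifiers (Zhang et al., 2024). For nonlinear homogeneous networks, steepest descent is known to approach KKT points (Tsilivis et al., 2024), and KKT points of margin problems need not be optimal (Vardi et al., 2022). Kunstner et al. (2024) identify the insensitivity of sign descent to class frequency. The change of variables behind Theorem 3.3 is a standard device of fractional programming (Charnes & Cooper, 1962; Crouzeix et al., 1985).

## B SHARED GRADIENT IDENTITIES

For $j=(i,h,b)$, let $p_j>0$ be the probability that head $h$ assigns to $b$ on sample $i$. We write $a_{j,x}$, $c_{j,x}$ and $Z_j$ for the quantities of that sample. Let $J_q$ be the set of constraints with query $q$.

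The negative loss gradient in $z_i$ is the sum of $p_j\phi_j$ over the constraints of sample $i$. Also, $\partial z_i/\partial s_{x,q_i}=a_{i,x}(u_x-z_i)$. Hence

$$
G_x:=-\nabla_{u_x}\mathcal L=\sum_jp_ja_{j,x}\phi_j,\qquad
f_{x,q}:=-\frac{\partial\mathcal L}{\partial s_{x,q}}=\sum_{j\in J_q}p_ja_{j,x}\big(\langle\phi_j,u_x\rangle-m_j\big). \tag{3}
$$

Give the sink index $0$, with $a_{j,0}=1/Z_j$ and $u_0=0$, and define $f_{0,q}$ by the same formula. The attention weights then sum to one, so

$$
\sum_{x\in\mathcal V\cup\{0\}}f_{x,q}=0. \tag{4}
$$

At a stationary point, for every $x\in\mathcal V$,

$$
\langle G_x,u_x\rangle=\max_{\|u'\|_\infty\le B}\langle G_x,u'\rangle,\qquad f_{x,q}>0\Rightarrow s_{x,q}=R,\qquad f_{x,q}<0\Rightarrow s_{x,q}=-R. \tag{5}
$$

Finally, let $j_0$ minimize $m_j$ over $J_q$. Put $m=m_{j_0}$, $m_+=\max(m,0)$ and $\pi=e^{-m_+}$. From $p_{(i,h,b)}=e^{-m_{(i,h,b)}}/\big(1+\sum_{b'\ne y_i^{(h)}}e^{-m_{(i,h,b')}}\big)$ we obtain

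$$
p_j\le\min(1,e^{-m_j})\le\pi\quad(j\in J_q),\qquad p_{j_0}\ge\frac{\pi}{K}. \tag{6}
$$

## C PROOFS FOR JOINT TRAINING AND DYNAMICS

### C.1 Limit Points of AdamW

*Proof of Proposition 3.2.* Since $\beta_1^2<\beta_2$, Cauchy–Schwarz bounds $|\hat g_k|$ by a constant times $\sqrt{\hat v_k}$. Once $\eta_k\le\min(R,B)$, each coordinate update is a convex combination of the old coordinate and a uniformly bounded number. The iterates are therefore bounded, and $\theta_{k+1}-\theta_k\to0$.

Write $g=\nabla\mathcal L$. Uniform continuity gives $\hat g_k-g(\theta_k)\to0$ and $\hat v_k-g(\theta_k)^2\to0$. With $\omega(t)=t/(|t|+\varepsilon)$,

$$
\theta_{k+1}=\theta_k+\eta_k\big(d(\theta_k)+o(1)\big),\qquad d_l(\theta)=\omega(-g_l(\theta))-\theta_l/r_l .
$$

The gradients are bounded, so $|\omega(g_l(\theta_k))|$ stays bounded away from one. As $\sum_k\eta_k=\infty$, the iterates eventually remain in a compact subset of the open box $\{|\theta_l|<r_l\}$.

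On this box define

$$
\Psi(\theta)=\mathcal L(\theta)+\sum_l\psi_l(\theta_l),\qquad \psi_l'(t)=\frac{\varepsilon t}{r_l-|t|}.
$$

Then $\omega(\psi_l'(t))=t/r_l$. Since $\omega$ is strictly increasing, $d_l$ has the sign of $-\partial_l\Psi$. The continuous function $Q=-\langle\nabla\Psi,d\rangle$ is thus nonnegative and vanishes exactly at critical points of $\Psi$. Moreover,

$$
\Psi(\theta_{k+1})=\Psi(\theta_k)-\eta_k\big(Q(\theta_k)+o(1)\big). \tag{7}
$$

The function $\Psi$ is smooth on each of the finitely many faces obtained by fixing the sign ($+$, $-$ or $0$) of every coordinate. By Sard's theorem, its critical values have measure zero. If $\Psi(\theta_k)$ did not converge, it would cross some non-critical value upward infinitely often. By (7), these crossings would have a limit point with that value and with $Q=0$, a contradiction. Hence $\Psi(\theta_k)$ converges.

Suppose a limit point has $Q>0$, and choose a ball around it on which $Q$ is bounded below by a positive constant. By (7), the iterates cannot remain in this ball forever. They must therefore pass infinitely often from the concentric ball of half the radius to the exterior. Each passage uses a total step size bounded below, and so lowers $\Psi$ by a fixed amount. This contradicts convergence.

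Every limit point therefore satisfies $\theta_l=-r_lg_l/(|g_l|+\varepsilon)$. Any accumulation point of such solutions as $\varepsilon\to0$ satisfies Definition 3.1. Compactness of the closed box completes the proof. □

### C.2 Global Optimality

**Lemma C.1** (Boundary gradients are small)**.** *With one query, every stationary point satisfies*

$$
\Phi:=\sum_{x\in\mathcal V}\max(f_x,0)\le4BLN\pi\,e^{-R/V}.
$$

*Proof.* Assume $\Phi>0$. By (5), some score equals $R$. The positive scores, together with $0$, give at most $V+1$ numbers running from $0$ to $R$. Two consecutive ones differ by at least $R/V$.

Let $U$ be the set of tokens above this gap. It contains every token with score $R$, no token with score $-R$, and not the sink. Thus $\Phi=\sum_{x\in U}f_x$.

Substitute $m_j=\sum_{x'}a_{j,x'}\langle\phi_j,u_{x'}\rangle$ in (3). Pairs with both tokens in $U$ cancel, leaving

$$
\Phi=\sum_jp_j\sum_{x\in U}\sum_{x'\notin U}a_{j,x}a_{j,x'}\langle\phi_j,u_x-u_{x'}\rangle,
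$$

where $x'$ may be the sink. Each inner product is at most $4B$. A context that misses $U$ contributes nothing. A context that meets $U$ has at most $L$ positions outside $U$, counting the sink, and each has attention at most $e^{-R/V}$. The claim follows from (6). □

*Proof of Theorem 3.3.* Positivity of the right side of (2) gives $\gamma^\circ>0$. Put

$$
w_x^\circ=\exp\big(s_x^\circ-\max_{x'}s_{x'}^\circ\big)\in[e^{-\Delta},1],\qquad Z_j^\circ=\sum_xc_{j,x}w_x^\circ .
$$

Clearing the denominator in the competitor's margin and dropping the positive sink term gives

$$
\sum_xc_{j,x}w_x^\circ\langle\phi_j,u_x^\circ\rangle\ge2B\gamma^\circ Z_j^\circ . \tag{8}
$$

Since there is one query, (3) and (5) give

$$
f_x=\langle G_x,u_x\rangle-\sum_jp_ja_{j,x}m_j\ \ge\ \sum_jp_ja_{j,x}\big(\langle\phi_j,u_x^\circ\rangle-m_j\big).
$$

Multiply by $w_x^\circ e^{R-s_x}$ and sum over $x\in\mathcal V$. This multiplier is at most one wherever $f_x>0$, so the left side is at most $\Phi$. On the right, the factor $e^{s_x}$ in $a_{j,x}$ cancels. By (8),

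$$
\sum_jp_j\rho_j\,(2B\gamma^\circ-m_j)\le\Phi,\qquad\rho_j=\frac{e^RZ_j^\circ}{Z_j}. \tag{9}
$$

For a context of length $\ell$, we have $\ell e^{-\Delta}\le Z_j^\circ\le\ell$ and $1\le Z_j\le2\ell e^R$. Hence $e^{-\Delta}/2\le\rho_j\le Le^R$.

Let $E=R+\Delta+\log C$. Then $E>1$ because $C\ge4$, and $2B\gamma^\circ>E$ because the right side of (2) is positive. If $m\ge2B\gamma^\circ-E$, then (2) holds. Assume instead that $m<2B\gamma^\circ-E$, so that also $m_+\le2B\gamma^\circ-E$.

By (6), the term $j_0$ in (9) is at least $\pi e^{-\Delta}(2B\gamma^\circ-m)/(2K)$. A negative term has $m_j>2B\gamma^\circ$, and its absolute value is at most

$$
Le^R\,e^{-m_j}(m_j-2B\gamma^\circ)\le Le^{R-2B\gamma^\circ}.
$$

Dropping the other positive terms and applying Lemma C.1,

$$
\frac{\pi e^{-\Delta}}{2K}(2B\gamma^\circ-m)\le4BLN\pi e^{-R/V}+NLe^{R-2B\gamma^\circ}.
$$

Since $\pi=e^{-m_+}$, this rearranges to

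$$
2B\gamma^\circ-m\le4BCe^{\Delta-R/V}+e^{E+m_+-2B\gamma^\circ}.
$$

The last term is at most $1<E$. Division by $2B$ proves (2).

For the limit, fix scores $s^\circ$ and normalized readouts $u^\circ/B$ whose margin is arbitrarily close to $\gamma^\star$. Then $\Delta$ is fixed, and both error terms in (2) vanish. □

*Proof of Proposition 3.4.* For part 1, take the edges of a graph as contexts and give them all the same target. Unit margins require each edge to contain a token whose own logit gap is at least one. Such a token has $\|u_x\|_2^2\ge1/2$, so the cost is at least half the minimum size of a vertex cover. This value is approached by giving a minimum cover large scores and the other tokens zero readouts.

For part 2, use monotone 3-SAT, in which each clause is entirely positive or entirely negative. This problem is NP-complete (Gold, 1978). Make each clause a context with its own query, labeled by its sign. A satisfying assignment supplies readouts, and each query can attend to a satisfying variable, so $\gamma^\star=1$.

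Conversely, suppose $\gamma(\theta)>3/4$. By (1), the sink and each token that fails to decode the label have attention below $1/4$. Every clause therefore contains a variable that decodes its sign, and the decoded signs give a satisfying assignment. □

### C.3 Cue Selection

**Lemma C.2** (Suppression of ambiguous tokens)**.** *Suppose Assumption 1 holds, and fix a query $q$ and numbers $0\le D\le R$. Suppose $\|u\|_\infty\le B$, all scores for $q$ are at most $R$, and each full cue $x$ seen with $q$ has $u_x=B\chi(n(x))$ and $s_{x,q}=R$. If $f_{x,q}\ge0$ for every $x\in\mathcal V$ with $s_{x,q}\ge R-D$, then every $q$-ambiguous token has score at most $R-D+\Lambda$.*

*Proof.* Let $x_0$ be a full cue in the sample of the worst constraint $j_0\in J_q$. Every sample containing $x_0$ has $\langle\phi_j,u_{x_0}\rangle=2B\ge m_j$ for all its constraints. Since $Z_j\le2Le^R$ for $j\in J_q$, we have $a_{j_0,x_0}\ge1/(2L)$. By (3) and (6),

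$$
f_{x_0,q}\ge\frac{\pi(2B-m)}{2KL}.
$$

Let $S$ consist of the sink and the tokens with score below $R-D$. Every context with query $q$ contains a cue of score $R$, so its total attention on $S$ is at most $Le^{-D}$. All $f_{x,q}$ outside $S$ are nonnegative. Thus (4) gives

$$
f_{x_0,q}\le-\sum_{x\in S}f_{x,q}\le4BN\pi Le^{-D}.
$$

Together, these bounds yield $1-m/(2B)\le2CLe^{-D}$.

A readout decodes at most one continuation. A $q$-ambiguous token $x'$ therefore occurs in some sample $i$ with query $q$ whose continuation it does not decode. By the first inequality in (1),

$$
e^{s_{x',q}}\le a_{i,x'}Z_i\le2CLe^{-D}\cdot2Le^R=e^{R-D+\Lambda}. \qquad\square
$$

*Proof of Theorem 3.5.* By (3), at every parameter value, $G_x$ has the strict sign pattern $\chi(n(x))$ for each full cue $x$.

*Part 1.* Stationarity gives $u_x=B\chi(n(x))$. The sink has positive attention, so all $m_j<2B$. Hence $f_{x,q}>0$ and $s_{x,q}=R$. By (5), Lemma C.2 applies with $D=R$.

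*Part 2.* The sign pattern gives $u_x=k\eta\chi(n(x))$ at step $k$, and every readout entry is at most $k\eta$ in absolute value. All score gradients vanish at step $0$. At later steps $f_{x,q}>0$, as in part 1. So $s_{x,q}=R_k:=(k-1)\eta$ for $k\ge1$, and no score is larger.

The gap between $R_k$ and the score of any token is nondecreasing in $k$. It grows by $2\eta$ whenever that token has $f<0$.

Fix $k\ge5V$ and let $D=k\eta/(5V)\ge\eta$. Call a step *bad* if, for query $q$, some token with gap at most $D$ has $f<0$. Each token is responsible for at most $D/(2\eta)+1$ bad steps, so there are at most $3VD/(2\eta)$ in total.

More than $k-D/\eta-1\ge3VD/\eta$ steps $k'\le k$ satisfy $R_{k'}\ge D$. One of them is not bad. At that step, Lemma C.2 gives every $q$-ambiguous token a gap of at least $D-\Lambda$. The gap persists to step $k$. □

## D PROOFS FOR PREDICTION CONSEQUENCES

*Proof of Corollary 5.1.* Put $D=R$ for stationary points and $D=k\eta/(5V)$ for sign descent. Token–query pairs absent from training have score zero, as does the sink.

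By Theorem 3.5, the $\mu$ cue occurrences have equal scores, and every other score is lower by at least $D-\Lambda$. If the test context has length $L'$, the remaining positions have total attention at most $(L'+1)e^{\Lambda-D}$. Each logit therefore differs from the average cue readout by at most $2B(L'+1)e^{\Lambda-D}=o(1)$. □

*Proof of Theorem 5.2.* Take readouts $B\chi(n(x))$ and positive scores that increase along $\succ$ with arbitrarily large spacing. This shows $\gamma^\star=1$. By Theorem 3.3, $\delta:=1-\gamma(\theta)\to0$ uniformly.

Once $(L+1)\delta<1$, inequality (1) shows that every training context contains a token that decodes its continuation. There are $V$ distinct continuations and $V$ tokens, each decoding at most one. So there is a permutation $\tau$ such that $\tau(x)$ is the unique token decoding $n(x)$.

The token $\tau(x)$ occurs in a context whose highest token is $x$, so $\tau(x)\preceq x$. The only permutation of a finite total order with this property is the identity. This proves part 1.

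In a training context with highest token $x$, the sink and every other token now have attention at most $\delta$. Thus $a_{i,x}\ge1-L\delta$. Allowing for multiplicities, every other token $x'$ in the context, and the sink, satisfies

$$
e^{s_{x'}-s_x}\le\frac{L\delta}{1-L\delta}=o(1).
$$

Once this bound is below one, it extends along chains to all pairs $x\triangleright x'$. The test attention on $x$ therefore tends to one.

For the constraints of a training context with highest token $x$,

$$
2B(1-\delta)\le m_j\le a_{i,x}\langle\phi_j,u_x\rangle+2B(1-a_{i,x}).
$$

Hence $\langle\phi_j,u_x\rangle=2B(1-o(1))$. All test margins are then $2B(1-o(1))$ and tend to infinity. □

*Proof of Theorem 5.3.* *Part 1.* Take two disjoint groups of $\lfloor M/2\rfloor$ samples. A given token misses the first group with probability at most $e^{-\delta\lfloor M/2\rfloor}$. For $x\notin F$, condition on the continuation $y_0$ of its first occurrence there. The same bound applies to the probability that it never occurs in the second group with a continuation other than $y_0$.

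Outside an event of probability $2Ve^{-\delta\lfloor M/2\rfloor}$, the full cues of the training set are exactly $F$. On any context in the support, these cues all vote for the correct output. Corollary 5.1 gives zero error.

*Part 2.* Divide the vocabulary into $V/8$ blocks. Each block has two families of four tokens, indexed by $(\sigma,b)\in\{0,1\}^2$. Put $\xi=V/(16M)$.

To draw a context, choose a uniform block and independent uniform bits $\sigma,b,b'$. Set $\sigma'=1-\sigma$ with probability $\xi$, which we call a conflict, and $\sigma'=\sigma$ otherwise. The context consists of $(\sigma,b)$ from the first family and $(\sigma',b')$ from the second. A hidden bit for each block selects a family, and the continuation is the index of the token from that family.

Let $F$ be the union of the selected families. Every token occurs with probability $2/V$. Given a token outside $F$, the second output is uniform. The distribution is therefore $(1/V)$-resolved.

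Now draw the hidden bits independently and uniformly. The test context is a conflict with probability $\xi$. Its block has no training conflict with probability at least $1-8M\xi/V=1/2$. On these events, everything the learner sees is independent of that block's hidden bit, so it errs with probability $1/2$. Its average error is at least $\xi/4=V/(64M)$, and some choice of hidden bits attains this bound. □

*Proof of Theorem 5.4.* *Part 1.* The token $(w,t)$ occurs in exactly one sample, so it is a full cue and Assumption 1 holds. Whatever the preceding outputs are, it is the only full cue in the test context. Corollary 5.1 applies.

*Part 2.* Use the outputs $\{+,-,0,1\}$. For each $\sigma\in\{+,-\}$ and $b\in\{0,1\}^T$, let the prompt $w=(\sigma,b)$ be followed by

$$
\sigma,\ b_1,\ \sigma,\ b_2,\ \dots,\ \sigma,\ b_T .
$$

Any two consecutive outputs contain a sign and a bit. An earlier sign does not determine the bit, and an earlier bit does not determine the sign. No tagged output is therefore a full cue for $H=2$.

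For $H=1$, a sign at odd lag is a full cue that predicts the same sign. Signs at even lag and all tagged bits are ambiguous. By Corollary 5.1, NTP takes each bit from the prompt. It takes each sign by a vote in which the prompt and all earlier signs count equally.

Replace the first output by $-\sigma$. At the second sign the vote is tied, so both signs have logit $o(1)$ and both bits have logit $-B+o(1)$. Each sign is sampled with probability tending to $1/2$.

The sampled sign then holds a strict majority. Every later sign repeats it with probability tending to one, and all bits are correct with probability tending to one. The text thus has $T$ errors with limiting probability $1/2$, and one error otherwise. □
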